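\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Ap}{Assumption}
\newtheorem{remark}{Remark}[section]
\allowdisplaybreaks
\newcommand{\bs}{\boldsymbol}
\newcommand{\bx}{\bs{x}}
\newcommand{\by}{\bs{y}}
\newcommand{\bz}{\bs{z}}
\newcommand{\bu}{\bs{u}}
\newcommand{\bw}{\bs{w}}
\newcommand{\bp}{\bs{p}}
\newcommand{\bb}{\bs{b}}
\newcommand{\bI}{\bs{I}}
\newcommand{\bO}{\bs{O}}
\newcommand{\bmu}{\bs{\mu}}
\newcommand{\bnu}{\bs{\nu}}
\newcommand{\bth}{\bs{\theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
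\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\tr}{\operatorname{Tr}}

\title{The Memory Cost of Testing the Deviation\\ of a High-dimensional Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the memory needed to test $H_0:\|\bmu-\bmu_0\|>d_0$ against $H_1:\|\bmu-\bmu_0\|\le d_0$ in one pass over $T$ observations of dimension $n=O(T)$, with $d_0$ fixed. The two-armed bandit test of Chen, Liu and Yao stores a pilot mean and detects separations above $T^{-1/2}$. We bound the power of all tests that carry $s$ bits between observations and have a free random seed. For Gaussian data with identity covariance, we find the exact asymptotic power envelope when $\min\{n,s/\log T\}\to\infty$. A second, nonasymptotic bound measures the cost of not knowing the direction of the mean. Upper bounds that need only a known bound on the covariance come from a test that forgets its pilot digit by digit. For $n\to\infty$ and $s\ge\log^2T$, these results determine the optimal separation up to constants when $T\asymp n$, and up to a factor $\sqrt{\log T}$ in general. In this range, the separation $T^{-1/2}$ is attainable if and only if $s\gtrsim n\log n$ when $T\asymp n$, and if and only if $s\gtrsim n$ when $T\gtrsim n\log^2T$.
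\end{abstract}
\noindent{\bf Keywords:} High-dimensional equivalence test; Memory lower bound; Power envelope; One-pass test.

\section{Introduction}
\subsection{Equivalence testing in one pass}
Let $\bx_1,\dots,\bx_T\in\R^n$ be independent with mean $\bmu$ and covariance matrix $\bs\Sigma$. An equivalence test seeks evidence that $\bmu$ is within a given distance $d_0>0$ of a reference vector. Taking that vector as the origin, the hypotheses are
\begin{equation}
H_0:\|\bmu\|>d_0\quad\text{versus}\quad H_1:\|\bmu\|\le d_0.\label{eq:test}
\end{equation}
We call $\Delta(\bmu):=d_0^2-\|\bmu\|^2$ the separation of an alternative. Optimality theory for equivalence hypotheses in fixed dimension is given in \cite{romano}. Separation rates in growing dimension are discussed in \cite{kania}, and the usual statistics for $\|\bmu\|^2$ go back to \cite{bai,chenqin}. None of these works restricts memory.

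Chen, Liu and Yao \cite{cly} treat \eqref{eq:test} by a recursion. They average the first $T_1$ observations into a pilot $\bar\bx$, reduce each later observation to the scalar $\bar\bx'\bx_t-d_0^2$, and add these scalars with signs chosen by a two-armed bandit (TAB) rule. For $n=O(T)$, they show that the power tends to one when $\sqrt T\Delta(\bmu)\to\infty$. The statistic is computed in one pass with $n+2$ real registers.

The pilot is the expensive part. In \cite[\S2.2]{cly} it is motivated by the failure of one pilot-free candidate, built from $\|\bx_t\|^2$. This leaves open whether another recursion could keep much less of the past and have the same power. We answer this question for all recursions at once.

\subsection{Limits of existing memory lower bounds}
Testing with finite memory was studied by Hellman and Cover \cite{hellman}; see \cite{wu} for recent bounds for a scalar Gaussian mean. In high dimensions, memory lower bounds are known for uniformity testing \cite{dgkr}, for detecting a sparse mean \cite{ghps}, and for mean testing under contamination \cite{robust}. In \eqref{eq:test} there is neither sparsity nor contamination, and both hypotheses are composite. Lower bounds for norms of worst-case streams, such as \cite{bz}, use inputs that the independent Gaussian model does not allow.

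The closest earlier work concerns the coin problem. Braverman, Garg and Woodruff \cite{bgw} show that approximating a sum of $T$ random signs takes $\Omega(\log T)$ bits, and that this cost adds over independent sums; see also \cite{bgl}. We use their information cost. Their bounds do not give the sharp constant, and they concern procedures that must report the individual sums. A test of \eqref{eq:test} reports one bit and is not required to estimate any coordinate of $\bmu$.

Bounds on the trace of the Fisher information of a quantized observation \cite{barnes} do not suffice either. The information about $\|\bmu\|$ lies in a single direction, and this direction moves with $\bmu$. It could therefore carry the whole trace at every $\bmu$.

\subsection{Power and memory for the high-dimensional problem}
Suppose that a test carries $s$ bits from one observation to the next, and put
\begin{equation}
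k:=\min\Big\{n,\ \frac{2s}{\log_2T}\Big\}.\label{eq:k}
\end{equation}
Our results are as follows. In (i) and (iii) we assume $n=O(T)$ and $k\to\infty$.
\begin{enumerate}[(i)]
\item \emph{Exact power envelope.} For $\cN(\bmu,\bI_n)$ data, the largest power of a level-$\alpha$ test at an alternative $\bmu$ is
\[
\Phi\bigg(\frac{\Delta(\bmu)}{\sqrt{4\|\bmu\|^2/T+2n^2/(kT^2)}}-z_\alpha\bigg)+o(1).
\]
The same proof gives the exact asymptotic maximin power for testing $\bmu=\bs0$.
\item \emph{Cost of an unknown direction.} In the same model, and for all $n,T,s$, a test whose power exceeds $\alpha$ by a fixed amount in every direction needs a separation of order at least $\sqrt{n/(sT)}$.
\item \emph{Optimal memory.} Let $s\ge\log^2T$ and let $\bs\Sigma$ have a known bound. The separation $T^{-1/2}$ costs $\Theta(n\log n)$ bits when $T\asymp n$, but only $\Theta(n)$ bits when $T\gtrsim n\log^2T$.
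\end{enumerate}
Thus, in the proportional regime, the storage of the TAB statistic cannot be reduced in order without losing its detection boundary. No test reaches that boundary with $o(n)$ registers of $O(\log T)$ bits, or with $O(n)$ registers of $o(\log T)$ bits. With somewhat more data the logarithm disappears, although the separation to be detected is smaller.

We treat one sample in \S\ref{sec:one} and two samples in \S\ref{sec:two}, and evaluate the envelope in \S\ref{sec:num}. The main proofs are in the Appendix; they do not use the theorems of \cite{cly}. The following notation is used throughout.
\begin{enumerate}
\item $a\lesssim b$ means that $a\le Cb$ for all large $T$, and $a\asymp b$ means $a\lesssim b\lesssim a$.
\item $\|\cdot\|$ is the Euclidean norm, a prime is a transpose, and $\preceq$ is the semidefinite order.
\item $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.
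\item $\Ent$ and $I(\cdot\,;\cdot)$ are entropy and mutual information, with natural logarithms.
\end{enumerate}

\section{One-sample case}\label{sec:one}
We define the tests in \S\ref{sec:model} and explain the two lower bounds informally in \S\ref{sec:why}. The envelope is given in \S\ref{sec:env}, and power against all alternatives at once is studied in \S\ref{sec:unif}. The margin $d_0$ and the level $\alpha\in(0,1/2)$ are fixed.

\subsection{Tests with bounded memory}\label{sec:model}
Let $s\ge1$ be an integer and let $\omega$ be a random seed independent of the data. An \emph{$s$-bit test} starts from a fixed state $M_0$, computes
\begin{equation}
M_t=f_t(M_{t-1},\bx_t,\omega)\in\{1,\dots,2^s\},\qquad t=1,\dots,T,\label{eq:rec}
\end{equation}
and rejects with probability $\phi=\phi(M_T,\omega)$. The maps $f_t$ and $\phi$ are arbitrary measurable functions. The clock, the seed and the work done on the current observation are not charged. This convention strengthens the lower bounds, and our upper bounds use it too.

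\begin{Ap}\label{ap:dim}
As $T\to\infty$, the dimension $n=n(T)$ and the memory $s=s(T)$ satisfy $n=O(T)$ and $k\to\infty$, where $k$ is defined in \eqref{eq:k}.
\end{Ap}

By the \emph{Gaussian model} we mean independent observations $\bx_t\sim\cN(\bmu,\bI_n)$. This noise law is allowed in \cite{cly}, so our lower bounds apply to the setting considered there.

\subsection{Rationale of the lower bounds}\label{sec:why}
A running sum of $T$ centred observations has size about $\sqrt T$, so following it takes about $\frac12\log_2T$ bits. The number $k$ counts the sums that fit in memory.

Now perturb an alternative $\bmu$ by $\bnu\sim\cN(\bs0,a\bI_n)$. This raises $\|\bmu\|^2$ by about $an$. To notice the change, a test must correlate new observations with what it remembers of $\bnu$. At time $t$, the conditional mean of $\bnu$ given the memory has squared length at most about $a^2kt$. The total signal is therefore $a^2kT^2/2$, which leads to the term $2n^2/(kT^2)$ in the envelope.

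This argument allows the test to be designed for the alternative $\bmu$. A test that must work in every direction faces a further obstacle. With $s$ bits it can describe a unit vector whose squared correlation with $\bmu$ is only about $s/n$. We show that, up to constants, it can then extract only this fraction of the information on $\|\bmu\|$ in each observation.

\subsection{Asymptotic power envelope}\label{sec:env}
In the Gaussian model, let $\Pi_s(\bmu)$ be the supremum of $\E_{\bmu}\phi$ over all $s$-bit tests whose rejection probability is at most $\alpha$ throughout $H_0$.

\begin{thm}\label{thm:env}
In the Gaussian model and under Assumption \ref{ap:dim}, uniformly in $\|\bmu\|\le d_0$,
\begin{equation}
\Pi_s(\bmu)=\Phi\Big(\frac{\Delta(\bmu)}{\sigma(\bmu)}-z_\alpha\Big)+o(1),\qquad
\sigma^2(\bmu):=\frac{4\|\bmu\|^2}{T}+\frac{2n^2}{kT^2}.\label{eq:env}
\end{equation}
\end{thm}

\begin{remark}
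For $k=n$, $\sigma^2(\bmu)$ is the asymptotic variance of the U-statistic of \cite{chenqin} at $\bs\Sigma=\bI_n$. Memory beyond $\frac n2\log_2T$ bits does not raise the envelope. If $T\asymp n$, any fixed smaller fraction of this amount strictly lowers it at alternatives with $\Delta(\bmu)\asymp T^{-1/2}$.
\end{remark}

The test that attains \eqref{eq:env} depends on $\bmu$. For the significance test, a single test attains the corresponding bound in all directions.

\begin{pro}\label{pro:sig}
In the Gaussian model and under Assumption \ref{ap:dim}, for any $\rho=\rho(T)>0$,
\[
\sup_\phi\ \inf_{\|\bmu\|\ge\rho}\E_{\bmu}\phi=\Phi\Big(\frac{T\rho^2}{n}\sqrt{\frac k2}-z_\alpha\Big)+o(1),
\]
where the supremum is over $s$-bit tests with $\E_{\bs0}\phi\le\alpha$.
\end{pro}
Both results are proved in Appendix \ref{app:env}.

\subsection{Size and uniform power}\label{sec:unif}
The second lower bound needs no asymptotic assumption. Its proof is in Appendix \ref{app:rad}.

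\begin{thm}\label{thm:rad}
In the Gaussian model, let $\beta(r)$ be the rejection probability of an $s$-bit test, averaged over $\bmu$ uniform on the sphere of radius $r$. For all $n,T,s\ge1$ and $r\ge0$,
\[
|\beta'(r)|\le\tfrac72\,(\sqrt s+r)\sqrt{T/n}.
\]
In particular, a level-$\alpha$ test of \eqref{eq:test} has $\beta(r)\le\alpha+\frac72(d_0-r)(\sqrt s+d_0)\sqrt{T/n}$ for $r\le d_0$.
\end{thm}

\begin{remark}
Under Assumption \ref{ap:dim}, suppose that $s=o(n)$ and $T/(n\log T)\to\infty$. Then $\sigma(\bmu)=o(\sqrt{n/(sT)})$. On a sphere whose separation lies strictly between these two orders, the envelope tends to one at every point, while every level-$\alpha$ test has average power at most $\alpha+o(1)$. No $s$-bit test is asymptotically uniformly most powerful in this range.
\end{remark}

For the upper bound we use a much larger model.
\begin{Ap}\label{ap:cov}
The observations are independent, have a common mean $\bmu$, and have covariance matrices $\preceq C_\Sigma\bI_n$, where $C_\Sigma\ge1$ is a known constant.
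\end{Ap}

The test below keeps the idea of a pilot from \cite{cly}. It learns the pilot one group of coordinates at a time, and it retains the leading binary digits for longer than the later ones. Let $c>0$ be a small constant. Floors of vectors are taken coordinatewise.

\medskip\noindent
{\bf Projection.} Let $m=\min\{n,\lceil k\max(1,T/n)\rceil\}$. The seed provides a uniformly distributed $m\times n$ matrix $\bO$ with orthonormal rows, and independent vectors $\bs U_t$ uniform on $[0,1]^m$. Put $\by_t=\lfloor\sqrt{n/m}\,\bO\bx_t+\bs U_t\rfloor$. This is a rounded norm sketch in the spirit of \cite{ams}.

\medskip\noindent
{\bf Pilots.} Let $q=\lfloor ck\rfloor$, $G=\lceil m/q\rceil$ and $L=\lfloor T/(4G)\rfloor$. Divide the coordinates of $\by_t$ into $G$ groups of size $q$, padding the last with zeros. Divide the first $4GL$ observations into $2G$ epochs of length $2L$. Let $\bp_g^{(1)},\bp_g^{(2)}\in\mathbb Z^q$ be the sums of group $g$ over the two halves of epoch $g$, and put $\bp_g=\bp_g^{(1)}+\bp_g^{(2)}$.

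\medskip\noindent
{\bf Digits.} Let $2^J$ be the largest power of two not exceeding $\min\{G,c\log T\}$, and let $\delta_g=\lfloor\|\bp_g\|/\sqrt q\rfloor+1$. Define
\[
\bs v_{g,-1}=\bs0,\qquad \bs v_{g,j}=2^{-j}\delta_g\lfloor2^j\bp_g/\delta_g\rfloor\quad(0\le j<J),\qquad\bs v_{g,J}=\bp_g .
\]
The increment $\bw_{g,j}=\bs v_{g,j}-\bs v_{g,j-1}$ is kept during epochs $g+1,\dots,g+2^{J-j}$ and is then erased. Let $\bar\by_{g,j}$ be the average of group $g$ over these epochs. The statistic is
\begin{equation}
\widehat Q=\sum_{g=1}^G\bigg\{\frac1L\sum_{j=0}^J\bw_{g,j}'\bar\by_{g,j}-\frac1{L^2}(\bp_g^{(1)})'\bp_g^{(2)}\bigg\}.\label{eq:Q}
\end{equation}
It estimates $\|\bmu\|^2$, and the test rejects when it is small. The averages $\bar\by_{g,j}$ are never stored: each inner product is added to a single register as the observations arrive.

\medskip
Let $\Delta_s^*$ be the infimum of those $\Delta\in(0,d_0^2]$ for which some $s$-bit test has level $\alpha$ and has power at least $1-\alpha$ whenever $\Delta(\bmu)\ge\Delta$, over all laws in Assumption \ref{ap:cov}. If there is no such $\Delta$, set $\Delta_s^*=d_0^2$.

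\begin{thm}\label{thm:sep}
Under Assumptions \ref{ap:dim} and \ref{ap:cov}, let $s\ge\log^2T$ and $\bar s=\min\{s,n\}$. Then
\begin{equation}
\frac n{\bar sT}+\frac{n^2}{kT^2}\ \lesssim\ (\Delta_s^*)^2\ \lesssim\ \frac n{\bar sT}+\min\Big\{\frac n{kT},\ \frac{n^3}{k^2T^2}\Big\}.\label{eq:sep}
\end{equation}
The constants depend only on $\alpha$, $d_0$, $C_\Sigma$ and $\sup_T n/T$. The lower bound already holds in the Gaussian model.
\end{thm}
The proof is in Appendix \ref{app:sep}. Since $\bar s/\log T\lesssim k\le\bar s$ for large $T$, comparing the two sides of \eqref{eq:sep} gives the following.

\begin{cor}\label{cor:mem}
Assume the conditions of Theorem \ref{thm:sep}.
\begin{enumerate}[(a)]
\item If $T\asymp n$, then $\Delta_s^*\asymp\max\{T^{-1/2},\sqrt{(\log T)/s}\}$. Hence $\Delta_s^*\lesssim T^{-1/2}$ if and only if $s\gtrsim n\log n$.
\item If $\bar sT\gtrsim n^2\log^2T$, then $\Delta_s^*\asymp\sqrt{n/(\bar sT)}$.
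\item If $T\gtrsim n\log^2T$, then $\Delta_s^*\lesssim T^{-1/2}$ if and only if $s\gtrsim n$.
\end{enumerate}
\end{cor}

\begin{remark}
\begin{enumerate}
\item Suppose that level-$\alpha$ tests have power tending to one along every sequence of Gaussian alternatives with $\sqrt T\Delta(\bmu)\to\infty$. Their separation in the Gaussian model is then $O(T^{-1/2})$, since otherwise a subsequence would violate this property. So the necessary conditions in (a) and (c) apply to them. If the size is only $\alpha+o(1)$, multiply $\phi$ by $1-o(1)$ first.
\item Outside cases (a) and (b), \eqref{eq:sep} determines $\Delta_s^*$ only up to a factor $O(\sqrt{\log T})$. We have not closed this gap. In particular, we have not found the exact order of the memory needed for separation $T^{-1/2}$ when $n\ll T\ll n\log^2n$.
\end{enumerate}
\end{remark}

\section{Two-sample case}\label{sec:two}
Let two independent samples of equal size $T$, with means $\bmu_1$ and $\bmu_2$, arrive in pairs $(\bx_t,\tilde\bx_t)$. An $s$-bit test now reads one pair at each step of \eqref{eq:rec}. With $\bmu_\delta=\bmu_1-\bmu_2$, the hypotheses are $\|\bmu_\delta\|>d_0$ and $\|\bmu_\delta\|\le d_0$.

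\begin{thm}
Let Assumption \ref{ap:dim} hold. If both samples are Gaussian with identity covariance, the power envelope at level $\alpha$ is, uniformly over the alternative,
\[
\Phi\bigg(\frac{d_0^2-\|\bmu_\delta\|^2}{\sqrt{8\|\bmu_\delta\|^2/T+8n^2/(kT^2)}}-z_\alpha\bigg)+o(1).
\]
If $s\ge\log^2T$ and each sample ranges over the laws in Assumption \ref{ap:cov}, the optimal separation satisfies \eqref{eq:sep}.
\end{thm}
\begin{proof}
Any one-sample test can be run on $(\bx_t-\tilde\bx_t)/\sqrt2$ with margin $d_0/\sqrt2$. Conversely, fix $\bmu_1+\bmu_2$ in the Gaussian case. The sums $\bx_t+\tilde\bx_t$ then have a known law and are independent of the differences, so they can be placed in the seed. This turns a two-sample test into a one-sample test with the same memory. Apply Theorems \ref{thm:env} and \ref{thm:sep}.
\end{proof}

\section{Numerical illustration}\label{sec:num}
Take $n=T$, $d_0=1$, $\alpha=0.05$ and $\Delta(\bmu)=2z_\alpha\sqrt{6/T}$. With $s\sim\gamma\frac n2\log_2T$ and $0<\gamma\le1$, the envelope \eqref{eq:env} tends to $\Phi\big(2z_\alpha\sqrt{6/(4+2/\gamma)}-z_\alpha\big)$. Table \ref{tab} evaluates this limit. It is not a finite-sample simulation.

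\begin{table}[ht]
\centering
\caption{Limiting power envelope for a memory fraction $\gamma$.}\label{tab}
\begin{tabular}{|c|cccccc|}
\hline
$\gamma$&1&0.5&0.25&0.1&0.04&0.01\\\hline
Power&0.95&0.89&0.75&0.50&0.29&0.14\\\hline
\end{tabular}
\end{table}

\appendix
\section{Auxiliary lemmas}\label{app:aux}
This appendix measures what a memory state retains about the sum of the noise.
\begin{itemize}
\item Lemma \ref{lem:one} is a standard bound for a single message; compare \cite{barnes}.
\item Lemma \ref{lem:trace} is the information--variance tradeoff of \cite{bgw}, in a vector form and with the constant that the envelope requires.
\item Lemma \ref{lem:conc} shows that this bound is rarely exceeded.
\end{itemize}
From now on, $H:=s\log2$.

\begin{lem}\label{lem:one}
Let $Z\sim\cN(\bs0,\ell\bI_n)$ with $0\le\ell\le L$, let $M$ take at most $2^s$ values, and put $Y=\E[Z|M]$. Then
\[
\E YY'\preceq L\bI_n,\qquad\E\|Y\|^2\le2L\,I(Z;M)\le2LH,\qquad\E\|Y\|^4\le40L^2H^2.
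\]
\end{lem}
\begin{proof}
The first bound is Jensen's inequality. Let $p_m=\mathbb P(M=m)$, and let $D_m\le\log(1/p_m)$ be the Kullback--Leibler divergence of the law of $Z$ given $M=m$ from the law of $Z$. The variational formula for $D_m$ gives $\bs\lambda'\E[Z|M=m]\le D_m+L\|\bs\lambda\|^2/2$ for every $\bs\lambda$. Hence $\|Y\|^2\le2LD_M$, and $\E D_M=I(Z;M)$. Finally, $\mathbb P(\log(1/p_M)>H+x)\le e^{-x}$ for $x\ge0$, so $\E D_M^2\le(H+\sqrt2)^2\le10H^2$.
\end{proof}

In the rest of this appendix, \eqref{eq:rec} has no seed and its inputs $\bz_1,\dots,\bz_T$ are independent $\cN(\bs0,\bI_n)$. A fixed mean can be absorbed into the maps $f_t$. Set $\bz_t=\bs0$ outside $[1,T]$, $M_t=M_0$ for $t<0$, and $M_t=M_T$ for $t>T$. For integers $i<j$, put
\[
\cF_i=\sigma(\bz_t:t\le i),\qquad Z_{i,j}=\sum_{t=i+1}^j\bz_t,\qquad Y_{i,j}=\E[Z_{i,j}|M_i,M_j].
\]
Let $t_0<\dots<t_r$. Prescribing $M_{t_0},\dots,M_{t_r}$ imposes a separate condition on each of the independent blocks of inputs. Therefore
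\begin{equation}
\E[Z_{t_{l-1},t_l}|M_{t_0},\dots,M_{t_r}]=Y_{t_{l-1},t_l},\qquad
Y_{t_0,t_r}=\E\Big[\sum_{l=1}^rY_{t_{l-1},t_l}\Big|M_{t_0},M_{t_r}\Big].\label{eq:prod}
\end{equation}
The summands are martingale differences, because $\E[Y_{i,j}|\cF_i]=\bs0$. In particular,
\begin{equation}
\E\|Y_{t_0,t_r}\|^2\le\sum_{l=1}^r\E\|Y_{t_{l-1},t_l}\|^2.\label{eq:sub}
\end{equation}

\begin{lem}\label{lem:trace}
There is a sequence $\varepsilon_T\to0$, not depending on $n$, $s$ or the recursion, such that for all large $T$,
\[
V:=\E\|Y_{0,T}\|^2\le(1+\varepsilon_T)\frac{2HT}{\log T}.
\]
\end{lem}
\begin{proof}
We may assume $V>2HT/\log T$. For integers $L\ge1$, define
\[
F(L)=\sum_{t\in\mathbb Z}\E\|Y_{t-L,t}\|^2,\qquad\Psi(L)=\sum_{t\in\mathbb Z}\Ent(M_t|M_{t-L}).
\]
Each sum has at most $T+L$ nonzero terms. By \eqref{eq:sub}, $F(qL)\le qF(L)$ for integers $q\ge1$. Applying \eqref{eq:sub} to each residue class modulo $L$ gives $F(L)\ge LV$. Lemma \ref{lem:one} gives $F(1)\le2HT$. Since $\Ent(M_t|M_i)=\Ent(M_t|\cF_i)$ for $i\le t$, the function $\Psi$ is nondecreasing. Also $\Psi(L)\le(T+L)H$.

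Fix $\eta\in(0,1)$ and an integer $K\ge3$, and let $N=\lfloor\log_K(\eta T)\rfloor$. Call a scale $L\in\{1,K,\dots,K^{N-1}\}$ \emph{good} if $KF(L)-F(KL)\le\eta^2F(L)$. Along these scales $F(L)/L$ is nonincreasing and stays in $[V,2HT]$. At a scale that is not good it is multiplied by at most $1-\eta^2/K$. Hence at most $N_0=K\eta^{-2}\log\log T$ scales are not good.

Take a good $L$ and $2\le q\le K$. For each $t$ put $i=t-qL$, $j=i+L$, and
\[
A_t=Y_{i,j},\qquad B_t=Y_{j,t},\qquad C_t=Y_{i,t},\qquad\bar A_t=\E[Z_{i,j}|M_i,M_t].
\]
By \eqref{eq:prod}, $C_t=\E[A_t+B_t|M_i,M_t]$ and $\bar A_t=\E[A_t|M_i,M_t]$. As $\E A_t'B_t=0$,
\[
\sum_t\E\|A_t+B_t-C_t\|^2=F(L)+F((q-1)L)-F(qL).
\]
These nonnegative numbers sum over $q=2,\dots,K$ to $KF(L)-F(KL)$, so each is at most $\eta^2F(L)$. By Cauchy--Schwarz,
\[
\sum_t\E\bar A_t'C_t=\sum_t\E A_t'C_t=F(L)-\sum_t\E A_t'(A_t+B_t-C_t)\ge(1-\eta)F(L).
\]
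A second use of Cauchy--Schwarz gives
\[
\sum_t\E\|\bar A_t\|^2\ge\frac{(1-\eta)^2F(L)^2}{F(qL)}\ge\frac{(1-\eta)^2LV}q.
\]
On the other hand, Lemma \ref{lem:one}, applied given $M_i$, shows that
\[
\E\|\bar A_t\|^2\le2L\,I(Z_{i,j};M_t|M_i)\le2L\{\Ent(M_t|M_i)-\Ent(M_t|M_j)\}.
\]
Thus $\Psi(qL)-\Psi((q-1)L)\ge(1-\eta)^2V/(2q)$. Summing over $q$ and over the good scales,
\[
(1+\eta)TH\ge\Psi(K^N)\ge\tfrac12(N-N_0)(1-\eta)^2(\log K-1)V.
\]
Here $(N-N_0)\log K/\log T\to1$, at a rate depending only on $K$ and $\eta$. Taking $\eta$ small and $K$ large proves the lemma.
\end{proof}

\begin{lem}\label{lem:conc}
Under Assumption \ref{ap:dim}, $\E(\|Y_{0,t}\|-\sqrt{kt})_+^2=o(kT)$, uniformly over $1\le t\le T$ and over recursions.
\end{lem}
\begin{proof}
The function $y\mapsto(\|y\|-\sqrt{kt})_+^2$ is convex. If $k=n$, Jensen's inequality bounds the expectation by $\E(\|Z_{0,t}\|^2-nt)^2/(nt)=2t=o(kT)$.

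Let $k<n$, so that $2H=k\log T$. Put $L=\lfloor T/\log^3T\rfloor$, $r=\lfloor t/L\rfloor$, $Y_l=Y_{(l-1)L,lL}$ and $N_l=Y_1+\dots+Y_l$. Given $\cF_{(l-1)L}$, block $l$ is a recursion of length $L$ with a fixed initial state. Lemma \ref{lem:trace} gives $v_l:=\E[\|Y_l\|^2|\cF_{(l-1)L}]\le(1+o(1))kL$. Write
\[
\|N_r\|^2=\sum_{l\le r}v_l+\sum_{l\le r}(\|Y_l\|^2-v_l)+2\sum_{l\le r}N_{l-1}'Y_l.
\]
The last two sums are martingales, and $\E\|N_l\|^2\le2kT$ for large $T$. By Lemma \ref{lem:one}, their second moments are at most $40TLH^2\le10k^2T^2/\log T$ and $8kT^2$, respectively. Hence $\E(\|N_r\|^2-kt)_+=o(kT)$.

Let $Y_*=Y_{rL,t}$, with $Y_*=\bs0$ if $rL=t$. Then $\E\|Y_*\|^2\le2LH=o(kT)$, and $Y_{0,t}=\E[N_r+Y_*|M_t]$ by \eqref{eq:prod}. The claim follows from Jensen's inequality and
\[
(\|N_r+Y_*\|-\sqrt{kt})_+^2\le2(\|N_r\|^2-kt)_++2\|Y_*\|^2.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:env} and Proposition \ref{pro:sig}}\label{app:env}
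\subsection{Comparison with a Gaussian mixture}
As usual in minimax testing \cite{ingster}, we compare a point with a mixture. Step 1 below is a Markovian projection in the spirit of \cite{gyongy}. Step 3 is a continuous-time form of the composition of Gaussian tradeoff curves \cite{dong}.

\begin{lem}\label{lem:mix}
Work in the Gaussian model under Assumption \ref{ap:dim}. Fix $h>0$. Let $\bmu_1,\bb\in\R^n$ and $a>0$ depend on $T$ and satisfy $T\|\bb\|^2+ka^2T^2/2\le h^2$. Let $\bar\E$ denote expectation when $\bmu=\bmu_1+\bb+\bnu$ with $\bnu\sim\cN(\bs0,a\bI_n)$. Then, uniformly over $s$-bit tests,
\[
\E_{\bmu_1}\phi\le\Phi\big(\Phi^{-1}(\bar\E\phi)+h\big)+o(1).
\]
\end{lem}
\begin{proof}
We may take $\bmu_1=\bs0$. Since $x\mapsto\Phi(\Phi^{-1}(x)+h)$ is concave and our error bounds are uniform, we may also fix the seed. Write $\bx_t=B_t-B_{t-1}$ for a continuous process $(B_\tau)_{\tau\le T}$. Under $Q$, let $B$ be a standard Brownian motion in $\R^n$. Under $P$, let $B_\tau=\tau(\bb+\bnu)+W_\tau$, where $W$ is a standard Brownian motion independent of $\bnu$.

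\medskip\noindent
{\bf Step 1: resampling the mean.} Let $\pi_t(\cdot|M_t)$ be the law of $\bnu$ given $M_t$ under $P$. Define a third law $\tilde P$ for $B$ as follows. At each integer time $t-1$, draw a fresh $\bnu$ from $\pi_{t-1}(\cdot|M_{t-1})$ and use the drift $\bb+\bnu$ on $[t-1,t]$. By induction on $t$, the state $M_{t-1}$ and the increments of $B$ on $[t-1,t]$ have the same joint law under $\tilde P$ as under $P$. In particular, $\tilde\E\phi=\bar\E\phi$.

The density process of $\tilde P$ with respect to $Q$ is positive. For $\tau\in[t-1,t]$ it equals
\[
\Lambda_\tau=\Lambda_{t-1}\int\exp\Big\{(\bb+\bnu)'(B_\tau-B_{t-1})-\frac{\tau-t+1}2\|\bb+\bnu\|^2\Big\}\pi_{t-1}(d\bnu|M_{t-1}).
\]
By It\^o's formula, $d\Lambda_\tau=\Lambda_\tau\gamma_\tau'dB_\tau$, where
\[
\gamma_\tau=\bb+\hat\bnu_\tau,\qquad\hat\bnu_\tau=\E_P[\bnu|M_{t-1},B_\tau-B_{t-1}].
\]
Put $\cE_\tau=\int_0^\tau\|\gamma_v\|^2dv$. By Girsanov's theorem, $\tilde W_\tau=B_\tau-\int_0^\tau\gamma_vdv$ is a Brownian motion under $\tilde P$, and $\Lambda_\tau^{-1}=\exp(-\int_0^\tau\gamma_v'd\tilde W_v-\cE_\tau/2)$.

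\medskip\noindent
{\bf Step 2: size of the drift.} Under $P$, the centred vector $\bnu-aW_\tau$ is jointly Gaussian with $(B_v)_{v\le\tau}$ and uncorrelated with it. Hence
\[
\hat\bnu_\tau=a\,\E_P[W_{t-1}+(W_\tau-W_{t-1})\,|\,M_{t-1},B_\tau-B_{t-1}].
\]
If we also condition on $\bnu$, the conditional mean of $W_{t-1}$ becomes the vector $Y_{0,t-1}$ for the recursion with inputs shifted by $\bb+\bnu$; it is zero when $t=1$. Let $R_\tau=(\|\hat\bnu_\tau\|/a-\sqrt{k\tau})_+$. Lemma \ref{lem:conc} and Jensen's inequality give
\[
\E_PR_\tau^2\le o(kT)+2n=o(kT),\qquad\E_P(\bb'\hat\bnu_\tau)^2\le a\|\bb\|^2.
\]
By Step 1 the same bounds hold under $\tilde P$. Now
\[
\cE_T\le T\|\bb\|^2+2\int_0^T|\bb'\hat\bnu_\tau|d\tau+a^2\bigg\{\Big(\frac{kT^2}2\Big)^{1/2}+\Big(\int_0^TR_\tau^2d\tau\Big)^{1/2}\bigg\}^2.
\]
We have $a^2kT^2\le2h^2$, so $aT\to0$ and $T\sqrt a\|\bb\|\le h\sqrt{aT}\to0$. It follows that $\tilde P(\cE_T\ge h_1^2)\to0$ for each fixed $h_1>h$.

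\medskip\noindent
{\bf Step 3: the power bound.} Let $\varsigma=\min\{T,\inf\{\tau:\cE_\tau\ge h_1^2\}\}$. With an independent standard normal variable $\xi$, put
\[
\zeta=\frac1{h_1}\Big(-\int_0^\varsigma\gamma_v'd\tilde W_v+\sqrt{h_1^2-\cE_\varsigma}\,\xi\Big).
\]
Since $\cE_\varsigma\le h_1^2$, Novikov's criterion gives $\tilde\E e^{\lambda\zeta}=e^{\lambda^2/2}$ for all real $\lambda$. So $\zeta$ is standard normal. Moreover $\Lambda_\varsigma^{-1}=\tilde\E[e^{h_1\zeta-h_1^2/2}|B]$. Thus
\[
Q(\varsigma<T)=\tilde\E[\Lambda_\varsigma^{-1}1\{\varsigma<T\}]\le e^{h_1^2/2}\tilde P(\varsigma<T)^{1/2}\to0.
\]
Using this and the Neyman--Pearson lemma,
\[
\E_Q\phi\le\tilde\E[\phi\,e^{h_1\zeta-h_1^2/2}]+o(1)\le\Phi\big(\Phi^{-1}(\tilde\E\phi)+h_1\big)+o(1).
\]
Let $h_1\downarrow h$.
\end{proof}

\subsection{Upper bound on the envelope}
Take any sequence of alternatives $\bmu_1=\|\bmu_1\|\bu$ with $\|\bu\|=1$, and write $\Delta=\Delta(\bmu_1)$ and $\sigma=\sigma(\bmu_1)$. Passing to a subsequence, assume $\Delta/\sigma\to h_0$. There is nothing to prove if $h_0=\infty$. Otherwise fix $h>h_0$ and choose
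\[
\bb=\frac{2h}{\sigma T}\bmu_1,\qquad a=\frac{2hn}{\sigma kT^2}.
\]
Then $T\|\bb\|^2+ka^2T^2/2=h^2$ and $2\bmu_1'\bb+an=h\sigma$. Let $\bnu_\perp$ be the part of $\bnu$ orthogonal to $\bu$. For $\bmu=\bmu_1+\bb+\bnu$,
\[
\|\bmu\|^2-\|\bmu_1\|^2\ge2\bmu_1'\bb+2\bmu_1'\bnu+\|\bnu_\perp\|^2=h\sigma+o_P(\sigma).
\]
Indeed, $\|\bnu_\perp\|^2=an(1+o_P(1))$, and $2\bmu_1'\bnu$ has variance $4a\|\bmu_1\|^2\le aT\sigma^2=o(\sigma^2)$. Hence $\bmu$ lies in $H_0$ with probability tending to one, and a level-$\alpha$ test has $\bar\E\phi\le\alpha+o(1)$. Lemma \ref{lem:mix} gives $\limsup\Pi_s(\bmu_1)\le\Phi(h-z_\alpha)$. Let $h\downarrow h_0$.

\subsection{Attainment of the envelope}\label{app:attain}
Let $\eta=1/\log T$, $R=\lceil\sqrt T\log^2T\rceil$ and
\[
q=\min\Big\{n,\Big\lfloor\frac{s-1}{\log_2(2R+1)}\Big\rfloor\Big\}-1,\qquad\text{so that } q/k\to1.
\]
The seed provides a $q\times n$ matrix $\bO$ whose rows form a uniform orthonormal system in $\bu^\perp$, and independent vectors $\bs U_t$ uniform on $[0,1]^{q+1}$. Let $\by_t\in\R^{q+1}$ consist of $\bu'(\bx_t-\bmu_1)$ followed by $\bO(\bx_t-\bmu_1)$.

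Keep the running sum of $\lfloor\by_t/\eta+\bs U_t\rfloor$, and enter an absorbing overflow state if a coordinate leaves $[-R,R]$. This takes at most $s$ bits. At $\bmu=\bmu_1$, the increments of each coordinate are centred and sub-Gaussian with variance proxy at most $2\log^2T$. By the maximal inequality, overflow then has probability at most $2n\exp(-\frac14\log^2T)\to0$.

We subtract the dither at the end, as in \cite{schuchman}. Coordinatewise,
\[
\eta\big(\lfloor\by_t/\eta+\bs U_t\rfloor-\bs U_t+\tfrac12\big)=\by_t+\bs e_t,
\]
where the entries of the $\bs e_t$ are independent, uniform on $[-\eta/2,\eta/2]$, and independent of $\bO$ and the data. Unless it overflows, the test therefore knows $(A,\bw):=T^{-1/2}\sum_t(\by_t+\bs e_t)\in\R\times\R^q$.

Write the true mean as $\bmu=\bmu_1+\theta\bu+\bnu$ with $\bnu\perp\bu$. Then
\[
A=\sqrt T\theta+\xi_0,\qquad\bw=\sqrt T\bO\bnu+\bs\xi.
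\]
Here $\xi_0$ and the entries of $\bs\xi$ are i.i.d., independent of $\bO$, centred with variance $v=1+\eta^2/12$, and within $O(\eta)$ of a standard normal variable in $L^8$. Put
\[
S=\frac{\|\bw\|^2-qv}{\sqrt{2q}},\qquad S_0=\frac{\|\bs\xi\|^2-qv}{\sqrt{2q}},\qquad\lambda=\frac{T\|\bnu\|^2}{n-1}\sqrt{\frac q2}.
\]
By Lyapunov's theorem, $(\xi_0,S_0)$ converges in law to $\cN(\bs0,\bI_2)$. The squared length of a random projection of a unit vector has a beta law. So $T\|\bO\bnu\|^2/\sqrt{2q}$ has mean $\lambda$ and variance at most $2\lambda^2/q$. The cross term in $S$ is centred with variance $O(\lambda/\sqrt q)$. Hence
\begin{equation}
S=\lambda+S_0+O_P(\lambda q^{-1/2}+\lambda^{1/2}q^{-1/4}).\label{eq:S}
\end{equation}
Let $\sigma_1=2\|\bmu_1\|/\sqrt T$ and $\sigma_2=(n-1)\sqrt{2/q}/T$, so that $(\sigma_1^2+\sigma_2^2)/\sigma^2\to1$. Reject $H_0$ if there is no overflow and
\[
|A|\le q^{1/8},\qquad S\le q^{1/8},\qquad\sigma_1A+\sigma_2S\le\Delta-z_\alpha\sigma.
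\]
At $\bmu_1$ we have $(A,S)=(\xi_0,S_0)$, so the power is $\Phi(\Delta/\sigma-z_\alpha)+o(1)$.

To check the size, take any sequence of null points and pass to subsequences. If $\sqrt T|\theta|>2q^{1/8}$ or $\lambda>2q^{1/8}$, one of the first two conditions fails with probability tending to one. Otherwise $\theta^2\le4q^{1/4}/T=o(\sigma_2)$, because $\sigma_2\ge\sqrt{2q}/T$. Since $\|\bmu\|^2-\|\bmu_1\|^2=\sigma_1\sqrt T\theta+\sigma_2\lambda+\theta^2$, \eqref{eq:S} gives
\[
\sigma_1A+\sigma_2S=\|\bmu\|^2-\|\bmu_1\|^2+\sigma_1\xi_0+\sigma_2S_0+o_P(\sigma).
\]
Under $H_0$ we have $\|\bmu\|^2-\|\bmu_1\|^2>\Delta$, so the size is at most $\alpha+o(1)$. Multiplying the test by $1-o(1)$ makes its size at most $\alpha$. This proves Theorem \ref{thm:env}.\qed

\subsection{The significance test}
Assume, along a subsequence, that $T\rho^2\sqrt{k/2}/n\to h_0\in[0,\infty]$. For $h_0<h<\infty$, take $\bmu_1=\bb=\bs0$ and $a=h\sqrt{2/k}/T$. Then $\|\bnu\|\ge\rho$ with probability tending to one. Lemma \ref{lem:mix}, applied to $1-\phi$, gives $\bar\E\phi\le\Phi(h-z_\alpha)+o(1)$. Letting $h\downarrow h_0$ gives the upper bound.

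For attainment, use the statistics of \S\ref{app:attain} with $\bmu_1=\bs0$. Reject if there is overflow, or $|A|>q^{1/8}$, or $S>z_\alpha$. The size tends to $\alpha$ and can be corrected as before. Let $\|\bmu\|\ge\rho$. If $\sqrt T|\theta|>2q^{1/8}$ or $\lambda>2q^{1/8}$, the power tends to one. Otherwise $\lambda=(\|\bmu\|^2-\theta^2)/\sigma_2\ge\rho^2/\sigma_2-o(1)$, where $\rho^2/\sigma_2\to h_0$. By \eqref{eq:S}, the power is at least $\Phi(h_0-z_\alpha)-o(1)$. This proves Proposition \ref{pro:sig}.\qed

\section{Proof of Theorem \ref{thm:rad}}\label{app:rad}
\subsection{Radial information in one step}
Let $f:\{1,\dots,2^s\}\times\R^n\to\{1,\dots,2^s\}$ be measurable. For a state $m$, a unit vector $\bu$ and $r\ge0$, define
\[
\cI(m,\bu,r)=\E\big(\E[\bu'\bz\,|\,f(m,r\bu+\bz)]\big)^2\le1,\qquad\bz\sim\cN(\bs0,\bI_n).
\]
This is the Fisher information on $r$ in the next state, for an observer who is told $\bu$. Disclosing a hidden vector after the pass is also used, for discrete distributions, in \cite{entropy}. We view one step as an exchange of two messages between a holder of $\bu$ and a holder of the observation. The device of removing their correlation by a common Gaussian component is due to Hadar, Liu, Polyanskiy and Shayevitz \cite{hlps}.

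\begin{lem}\label{lem:rad}
Let $\bu$ be uniform on the unit sphere, and let $M^-\in\{1,\dots,2^s\}$ have any joint law with $\bu$. Then $\E\,\cI(M^-,\bu,r)\le49(\sqrt s+r)^2/n$.
\end{lem}
\begin{proof}
Since $\cI\le1$, we may assume $a:=r^2/n\le1/2$.

\medskip\noindent
{\bf Step 1: a Gaussian radius.} Let $\chi\ge0$ be independent of $(\bu,M^-)$, with $\chi^2$ chi-square on $n$ degrees of freedom. Then $X=\chi\bu$ is standard normal. With an independent $\bz$, put $\bx=\sqrt aX+\bz$ and $M^+=f(M^-,\bx)$. By the definition of $\cI$,
\begin{equation}
\big\|\chi\,\cI(M^-,\bu,\sqrt a\chi)^{1/2}\big\|_{L^2}=\big\|\E[X'\bz|X,M^-,M^+]\big\|_{L^2}.\label{eq:chi}
\end{equation}
The pair $(X,\bx)$ can be realized as
\[
X=(C+X_0)/\sqrt2,\qquad\bx=\sqrt{2a}\,C+Z_0,
\]
with independent $C,X_0\sim\cN(\bs0,\bI_n)$ and $Z_0\sim\cN(\bs0,(1-a)\bI_n)$. Set $\bz=\bx-\sqrt aX$, and draw $M^-$ from its conditional law given $X$ using independent randomness. Gaussian regression gives $\E[X_0|X,\bz]=(X-\sqrt a\bz)/\sqrt2$ and $\E[Z_0|X,\bz]=(1-a)\bz$. The conditional covariance is constant and $\E X_0'Z_0=0$. Therefore
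\begin{equation}
\E[X_0'Z_0|X,\bz,M^-]=\frac{1-a}{\sqrt2}\big\{X'\bz-\sqrt a(\|\bz\|^2-n)\big\}.\label{eq:reg}
\end{equation}

Next, $Z_0$ is independent of $(C,X_0,M^-)$, and $M^+$ is a function of $(C,M^-,Z_0)$. For fixed $\bs c$ and $m$, let $(1-a)\bs K(\bs c,m)$ be the covariance matrix of $\E[Z_0|f(m,\sqrt{2a}\,\bs c+Z_0)]$. Conditioning on $(C,X_0)$ instead of $X$ gives
\[
\E\big(\E[X_0'Z_0|X,M^-,M^+]\big)^2\le(1-a)\,\E X_0'\bs K(C,M^-)X_0.
\]
By Lemma \ref{lem:one}, $\bs0\preceq\bs K\preceq\bI_n$ and $\tr\bs K\le2H$. Jensen's inequality and the bound $(1-x/2)^{-1/2}\le e^{x/2}$ on $[0,1]$ yield
\[
\exp\big\{\tfrac14\E X_0'\bs K(C,M^-)X_0\big\}\le\sum_m\E e^{X_0'\bs K(C,m)X_0/4}
=\sum_m\E\det\big(\bI_n-\tfrac12\bs K(C,m)\big)^{-1/2}\le e^{2H}.
\]
So $\E X_0'\bs K(C,M^-)X_0\le8H$. Now condition \eqref{eq:reg} on $(X,M^-,M^+)$. The quantity in \eqref{eq:chi} is then at most
\begin{equation}
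\frac{\sqrt2}{1-a}\sqrt{8H(1-a)}+\sqrt{2an}\le\sqrt{32H}+\sqrt2\,r.\label{eq:gauss}
\end{equation}

\medskip\noindent
{\bf Step 2: a fixed radius.} Fix $m$ and $\bu$, and let $p=p(r)$ be the probability vector of $f(m,r\bu+\bz)$. Its support does not depend on $r$. With dots for derivatives in $r$, we have
\[
\cI^{1/2}=2\|\partial_r\sqrt p\|,\qquad\partial_r^2\sqrt p=\sqrt p\,\big\{\tfrac12\ddot p/p-\tfrac14(\dot p/p)^2\big\}.
\]
The ratios $\dot p/p$ and $\ddot p/p$ are conditional means of $\bu'\bz$ and $(\bu'\bz)^2-1$. Hence $\|\partial_r^2\sqrt p\|\le\sqrt2/2+\sqrt3/4$, and $\cI^{1/2}$ is $3$-Lipschitz in $r$. Together with $\cI\le1$, this gives
\[
\sqrt n\,\cI(M^-,\bu,r)^{1/2}\le\chi\,\cI(M^-,\bu,\sqrt a\chi)^{1/2}+(1+3r)|\chi-\sqrt n|.
\]
We have $\E(\chi-\sqrt n)^2\le\E(\chi^2-n)^2/n=2$. By \eqref{eq:gauss}, the $L^2$ norm of the right side is at most $\sqrt{32H}+\sqrt2(1+4r)\le7(\sqrt s+r)$.
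\end{proof}

\subsection{Summation over the stream}
It suffices to bound $\beta'(r)$ for a fixed seed. Write $\bx_t=r\bu+\bz_t$ with $\bu$ uniform, and put $D_t=\E[\bu'\bz_t|\bu,M_{t-1},M_t]$. Differentiating the Gaussian density, and applying \eqref{eq:prod} given $\bu$, we get
\[
\beta'(r)=\E\Big[(\phi-\tfrac12)\sum_{t=1}^T\bu'\bz_t\Big]=\E\Big[(\phi-\tfrac12)\sum_{t=1}^TD_t\Big].
\]
The $D_t$ are martingale differences, and $\E D_t^2=\E\,\cI(M_{t-1},\bu,r)$ with $f=f_t$. Lemma \ref{lem:rad} and Cauchy--Schwarz give the bound on $|\beta'(r)|$. A level-$\alpha$ test has $\beta(d_0)\le\alpha$ by continuity, and integration gives the second claim.\qed

\section{Proof of Theorem \ref{thm:sep}}\label{app:sep}
\subsection{Lower bound}
The left side of \eqref{eq:sep} tends to zero. So it suffices to consider a level-$\alpha$ test with power at least $1-\alpha$ at all Gaussian alternatives of separation $\Delta\le d_0^2/2$. Theorem \ref{thm:env} gives
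\[
\Delta^2\ge(4z_\alpha^2-o(1))\Big(\frac{2d_0^2}T+\frac{2n^2}{kT^2}\Big).
\]
For $r^2=d_0^2-\Delta$ we have $d_0-r\le\Delta/d_0$. Theorem \ref{thm:rad} then gives $\Delta^2\gtrsim n/(sT)$. Since $n/(\bar sT)=\max\{1/T,n/(sT)\}$, the lower bound follows.

\subsection{Accuracy of the statistic}
We use the notation of \S\ref{sec:unif}. For large $T$ we have $q\le m$, $Gq\le2m$ and $G=o(T)$. Also
\begin{equation}
L\asymp\frac{kT}m,\qquad2^Jq\asymp\min\{m,k\log T\}\asymp\min\{m,s\}.\label{eq:par}
\end{equation}
Condition on $\bO$. The rounding is unbiased and adds variance at most $1/4$ to each coordinate, independently given the data. So the $\by_t$ are independent, with mean $\bth=\sqrt{n/m}\,\bO\bmu$ and covariance $\preceq\kappa\bI_m$, where $\kappa=2C_\Sigma n/m$. Let $\bth_g$ be group $g$ of $\bth$. Since $\sum_j\bw_{g,j}=\bp_g$, \eqref{eq:Q} gives
\[
\widehat Q-\|\bth\|^2=\sum_{j=0}^JE_j-\sum_{g=1}^G\Big(\frac{\bp_g^{(1)}}L-\bth_g\Big)'\Big(\frac{\bp_g^{(2)}}L-\bth_g\Big),
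\qquad E_j=\frac1L\sum_{g=1}^G\bw_{g,j}'(\bar\by_{g,j}-\bth_g).
\]
The second sum has independent centred terms, and its variance is at most $\kappa^2m/L^2$.

By construction, $\|\bp_g\|\le\delta_g\sqrt q\le\|\bp_g\|+\sqrt q$ and $\|\bw_{g,j}\|\le2^{1-j}\delta_g\sqrt q$. Also $\E\sum_g\|\bp_g\|^2\le4L^2\|\bth\|^2+2L\kappa m$. Each $E_j$ has the form $\sum_t\bs c_t'(\by_t-\bth)$, where $\bs c_t$ depends only on earlier epochs. Different groups occupy different coordinates, so
\[
\E E_j^2\le\kappa\,\E\sum_t\|\bs c_t\|^2=\frac{\kappa\,\E\sum_g\|\bw_{g,j}\|^2}{L^2\cdot2L\cdot2^{J-j}}
\lesssim2^{-j}\,\frac{\kappa(\|\bth\|^2+\kappa m/L)}{2^JL}.
\]
The factors $2^{-j/2}$ are summable. Minkowski's inequality therefore gives
\[
\E\big[(\widehat Q-\|\bth\|^2)^2\,\big|\,\bO\big]\lesssim\frac{\kappa\|\bth\|^2}{2^JL}+\frac{\kappa^2m}{L^2}.
\]
The variable $\|\bth\|^2$ has mean $\|\bmu\|^2$ and variance at most $2\|\bmu\|^4\,1\{m<n\}/m$. By \eqref{eq:par},
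\[
\E(\widehat Q-\|\bmu\|^2)^2\lesssim(1+\|\bmu\|^2)^2\Big\{\frac n{\min\{m,s\}T}+\frac{n^2m}{k^2T^2}+\frac{1\{m<n\}}m\Big\}.
\]
If $m<n$, then $kT<n^2$ and $m\asymp kT/n$, and each term in braces is $O(n/(kT))$. If $m=n$, then $n^2\lesssim kT$, and the braces equal $n/(\bar sT)+n^3/(k^2T^2)$. Let $\varrho^2$ denote the right side of \eqref{eq:sep}; it tends to zero. In both cases, for a constant $C$ and all $\bmu$,
\begin{equation}
\E(\widehat Q-\|\bmu\|^2)^2\le C\varrho^2(1+\|\bmu\|^2)^2.\label{eq:mse}
\end{equation}

\subsection{Size, power and memory}
Put $\epsilon=\varrho\sqrt{2C/\alpha}$, which is less than one for large $T$. The test stops and accepts $H_0$ if a coordinate of some $\by_t$ exceeds $T^3$ in absolute value. Otherwise it rejects when $\widehat Q\le d_0^2-\epsilon(1+d_0^2)$.

By \eqref{eq:mse}, the event $|\widehat Q-\|\bmu\|^2|\le\epsilon(1+\|\bmu\|^2)$ has probability at least $1-\alpha/2$. On this event the test does not reject if $\|\bmu\|>d_0$, so it has level $\alpha$. On the same event it rejects if $\Delta(\bmu)\ge2\epsilon(1+d_0^2)$, unless it has stopped. Under $H_1$ it stops with probability at most $T^{-5}(d_0^2+2C_\Sigma n)=o(1)$. Its power at these alternatives is thus at least $1-\alpha$ for large $T$.

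It remains to count the bits. Until it stops, the test stores the following.
\begin{itemize}
\item It stores the two current sums, and the previous pilot $\bp_{g-1}$, which determines $\bw_{g-1,J}$. It also stores at most $2^J$ scales $\delta_g$, and the partial sum of \eqref{eq:Q} multiplied by $2^{2J+1}L^2$. These are $O(q+2^J)$ integers of size $T^{O(1)}$.
\item If $J\ge1$, it stores $\bw_{g,0}/\delta_g$ for at most $2^J$ groups. This is an integer vector of $\ell_1$ norm at most $2q$, so signs and a unary code describe it in $4q$ bits.
\item For $1\le j<J$, it stores $2^j\bw_{g,j}/\delta_g\in\{0,1\}^q$ for at most $2^{J-j}$ groups.
\end{itemize}
The schedule depends only on the clock. For an absolute constant $C'$ and large $T$, the total, including a stopping flag, is at most $C'(q+2^J)\log T+5q2^J$ bits. Now $q\log T\le2cs$, $2^J\log T\le c\log^2T\le cs$ and $q2^J\le2c^2s$. For small $c$ the total is at most $s$. Hence $\Delta_s^*\lesssim\varrho$.\qed

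\end{document}
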